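\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Hk}{\mathcal{H}^k}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Does the curvature formula need a manifold?\\ The small-noise limit of the Tweedie residual\\ covariance for arbitrary data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Re-noising a point and recording the covariance of the denoiser's residual yields an uncertainty map without any differentiation. Ribas and Oliveras Tous showed that this covariance is $\D\pi\,\D\pi^\top+O(\sigma^2)$, where $\pi$ is the nearest-point projection and $\sigma$ the noise level. They assume a positive $C^3$ density on a compact $C^4$ manifold and a probe point in a tube around it.

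We remove the manifold, the density and the tube. For an arbitrary probability measure, at Lebesgue almost every probe point, their formula is the only finite limit the map can have, provided that balls around the nearest data point have mass at least $\exp(-c\log^3(1/r))$ along some sequence of radii $r\to0$. The exponent $3$ is sharp. For every larger exponent we construct a planar measure whose covariance converges to a different limit on a set of positive area.

The limit need not exist, and we prove that it does in two broad classes. The first requires one lower density bound and no smoothness. The second consists of the subanalytic laws, including the output of every ReLU generator with uniform latents. For these the $O(\sigma^2)$ remainder also holds, on an open set of full measure, however singular the support.
\end{abstract}

\section{Introduction}

The Tweedie Probe-Tangent map of \citet{ribas} is obtained by adding Gaussian noise to a fixed point many times and taking the variance of each coordinate of the denoiser's residual. Its geometric meaning comes from their curved-case theorem. Let the data have a $C^3$ density, locally bounded below, on a compact $C^4$ manifold without boundary. Let $x=p+\nu$ lie in a tube of radius less than the reach, with nearest point $p$ and normal offset $\nu=O(\sigma)$. Then the residual covariance of the optimal denoiser satisfies
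\begin{equation}\label{eq:source}
C_\sigma(x)=\D\pi(x)\,\D\pi(x)^\top+O(\sigma^2)=(I+W_\nu)^{-2}P_T+O(\sigma^2).
\end{equation}
Here $P_T$ is the tangent projector at $p$ and $W_\nu$ is the Weingarten map, taken linear in $\nu$.

These hypotheses exclude clipped intensities, crossing components, components of different dimensions, and densities that jump or vanish. However, the matrix $\D\pi(x)$ makes sense without them, since the projection onto any closed set is differentiable almost everywhere \citep{asplund}. We therefore ask whether the probe measures this matrix for general data.

We answer in two stages. First, we determine which limits are possible (Sec.~\ref{sec:diagnosis}). Under a very weak lower bound on the mass of small balls, a map that converges must converge to the diagonal of $\D\pi\,\D\pi^\top$ (Thm.~\ref{thm:main}), and the exponent in that bound cannot be raised (Thm.~\ref{thm:sharp}). Laplace's method is unavailable here because there is no chart in which to apply it. Its place is taken by a rigidity statement: a posterior mean whose coordinate variances are the same at every probe point is affine.

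Second, we prove convergence (Sec.~\ref{sec:response}). It holds almost everywhere that the data carry enough mass in the dimension given by the rank of $\D\pi$ (Thm.~\ref{thm:rough}). On a manifold, this gives the leading term of Eq.~\eqref{eq:source} with $C^2$ geometry and a merely integrable density, at any distance from the data. For subanalytic data we obtain the remainder $O(\sigma^2)$ as well (Thm.~\ref{thm:tame}).

\section{Related work and the remaining gap}

\paragraph{Expansions near a manifold.}
\citet{stanczuk} recover normal spaces from the score at small noise, and \citet{liyao} expand the score with its curvature terms. \citet{qiaoyao} obtain the leading posterior covariance near a $C^2$ manifold with a continuous positive density. \citet{brosse} expand the score and the log-Hessian within $O(\sigma)$ of a stratum of a manifold with corners, for a regular positive density. \citet{zhaoni} treat branch points at which a homogeneous tangent measure is assumed to exist. Each of these works starts from a prescribed local model of the data.

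\paragraph{General data laws.}
\citet{wan} prove that the denoiser converges to the projection off the medial axis for every law with a finite second moment. This is the closest result in generality, but it concerns values, whereas the probe measures increments over distances of order $\sigma$. At that scale \citet{wuverdu} found that the normalised mean-square error can oscillate for self-similar laws, which is the idea behind Thm.~\ref{thm:sharp}(ii). We know of no earlier result that identifies the limit of the residual covariance for a general support, or the threshold at which that identification fails.

\paragraph{Borrowed tools.}
The convex potential of the projection is due to \citet{asplund}. Our upper bound uses the contact-set argument of Alexandrov and Jensen \citep[Lemma~A.3]{cil}. Our lower bound sums over the gaps of a closed set, as in the Marcinkiewicz integral \citep[Ch.~I]{stein}. The rigidity lemma ends like the theorem of \citet{cramer}, with a zero-free entire function of order two. Deriving Laplace asymptotics from the volumes of sublevel sets is standard in singular learning theory \citep{watanabe}.

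\section{Diagnosis: which limits can the probe have?}\label{sec:diagnosis}

\paragraph{The object.}
Let $\mu$ be a Borel probability measure on $\R^N$ with support $S$. No moments are assumed. Let $X\sim\mu$ and $\xi\sim\mathcal N(0,I)$ be independent, and put $Y=X+\sigma\xi$. The posterior given $Y=y$ is proportional to $e^{-|y-z|^2/2\sigma^2}\mu(dz)$. Define
\begin{gather*}
m_\sigma(y)=\E[X\mid Y=y],\qquad J_\sigma(y)=\D m_\sigma(y)=\sigma^{-2}\Cov(X\mid Y=y),\\
C_\sigma(x)=\sigma^{-2}\Cov_\xi\bigl[m_\sigma(x+\sigma\xi)\bigr].
\end{gather*}
The residual of the optimal noise predictor at the probe point $x$ is $(m_\sigma(x+\sigma\xi)-x)/\sigma$. Hence $C_\sigma$ is the matrix $C_t$ of \citet{ribas}, with $\sigma^2=(1-\bar\alpha_t)/\bar\alpha_t$. We call $\diag C_\sigma(x)$ \emph{the map}. Limits are taken as $\sigma\to0$ unless stated otherwise.

\paragraph{The projection.}
The function
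\[
\phi(y)=\max_{z\in S}\bigl(y\cdot z-\tfrac12|z|^2\bigr)=\tfrac12|y|^2-\tfrac12\dist(y,S)^2
\]
is convex, and every nearest point to $y$ in $S$ belongs to $\partial\phi(y)$. Call $x$ \emph{regular} if there are a vector $p$ and a symmetric matrix $A\succeq0$ with
\begin{equation}\label{eq:alex}
\phi(x+h)=\phi(x)+p\cdot h+\tfrac12h^\top Ah+o(|h|^2),\qquad
\sup_{z\in\partial\phi(x+h)}|z-p-Ah|=o(|h|).
\end{equation}
By Alexandrov's theorem, Lebesgue almost every point is regular \citep[Thm.~14.25]{villani}. A regular point has the unique nearest point $p=\pi(x)$, and $A=\D\pi(x)$. The leading term of Eq.~\eqref{eq:source} is thus $A^2$.

\subsection{The formula is the only possible limit}

Our one hypothesis concerns the mass near the point $p=\pi(x)$:
\begin{equation}\tag{M}\label{eq:M}
\liminf_{r\to0}\frac{\log\bigl(1/\mu(B(p,r))\bigr)}{\log^3(1/r)}<\infty .
\end{equation}
Any polynomial lower bound on $\mu(B(p,r))$ implies it. In particular it holds on the whole support of every doubling measure.

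\begin{theorem}[Arbitrary data]\label{thm:main}
Let $\mu$ be any Borel probability measure on $\R^N$. For Lebesgue almost every $x$, with $p=\pi(x)$ and $A=\D\pi(x)$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If \eqref{eq:M} holds at $p$, then $\limsup C_\sigma(x)_{ii}\ge(A^2)_{ii}$ for every $i$.
\item If $\diag C_\sigma(x)$ has a finite limit, then
\[
C_\sigma(x)-J_\sigma(x)^2\to0,\qquad \lim\tr C_\sigma(x)\le\tr A^2,
\]
and the posterior is asymptotically Gaussian: for every $\zeta\in\R^N$,
\[
\log\E\bigl[e^{\zeta\cdot(X-m_\sigma(x))/\sigma}\mid Y=x\bigr]-\tfrac12\zeta^\top J_\sigma(x)\zeta\to0 .
\]
\item If \eqref{eq:M} holds at $p$ and $\diag C_\sigma(x)$ has a finite limit, that limit is $\diag A^2$. If moreover the whole matrix converges, then $C_\sigma(x)\to A^2$ and $J_\sigma(x)\to A$.
\end{enumerate}
\end{theorem}

The proof is in App.~\ref{app:main}. Part (ii) assumes nothing about $\mu$. It says that, outside a null set, a convergent map is asymptotically the row energy $\sum_j(J_\sigma)_{ij}^2$ of the posterior-mean Jacobian.

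\subsection{Two failure modes}

Neither hypothesis of part (iii) can be dropped.

\begin{theorem}[Sharpness]\label{thm:sharp}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every $b>3$ there are a compactly supported probability measure $\mu$ on $\R^2$ and a constant $c$ such that
\[
\mu(B(p,r))\ge\exp\bigl(-c\log^b(1/r)\bigr)\qquad(p\in S,\ 0<r\le\tfrac12),
\]
while $C_\sigma(x)\to0$ and $\D\pi(x)=\diag(1,0)$ for almost every $x\in(-1,1)\times(1,2)$.
\item There is a probability measure with support $[0,1]\subset\R$ and a uniform polynomial lower mass bound for which $C_\sigma(x)$ has no finite limit at almost every $x\in(0,1)$.
\end{enumerate}
\end{theorem}

\paragraph{Why the exponent is three.}
The following picture motivates the proofs in Apps.~\ref{app:main} and~\ref{app:sharp}. If the denoiser has too small a slope on a set of positive measure, it must catch up with $\pi$ in transition layers that avoid that set. Suppose that at $\sigma=2^{-j}$ these layers are $R_j\sigma$ apart. The probe blurs each to width $\sigma$, so avoiding them at all small scales requires $\sum_j1/R_j<\infty$. Between layers the denoiser lags behind $\pi$ by about $R_j\sigma$, which costs about $R_j^2$ in log-mass at that scale. The borderline case $R_j=j$ costs $\sum_{j\le n}j^2\asymp n^3$ over $n$ scales.

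\section{Response: two classes in which the limit exists}\label{sec:response}

\subsection{Rough data}

The rank of $\D\pi$ provides a local dimension without any manifold. It is enough for the data to have positive upper density in that dimension.

\begin{theorem}[Convergence without smoothness]\label{thm:rough}
Let $\mu$ be any Borel probability measure on $\R^N$. For Lebesgue almost every $x$, with $p=\pi(x)$, $A=\D\pi(x)$ and $k=\operatorname{rank}A$,
\[
\limsup_{r\to0}r^{-k}\mu(B(p,r))>0\quad\Longrightarrow\quad C_\sigma(x)\to A^2 .
\]
\end{theorem}

On a manifold the exceptional set can be described explicitly.

\begin{corollary}[Curved case with an integrable density]\label{cor:manifold}
Suppose that $S$ is an embedded $C^2$ manifold of dimension $k\ge1$ without boundary, and that $\mu=\varphi\,\mathrm{vol}+\mu_s$ with $\varphi>0$ almost everywhere and $\mu_s$ singular. Let $x=p+\nu$ be a regular point with $p=\pi(x)$, and suppose that $0<\varphi(p)<\infty$ and $|\mu-\varphi(p)\,\mathrm{vol}|(B(p,r))=o(r^k)$. Then
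\[
C_\sigma(x)\to(I+W_\nu)^{-2}P_T .
\]
This applies to Lebesgue almost every $x\in\R^N$ and to $\mathrm{vol}$-almost every $x\in S$.
\end{corollary}

Both statements are proved in App.~\ref{app:rough}.

\subsection{Subanalytic data}

A set or map is \emph{globally subanalytic} if it is definable in the real field expanded by the restrictions of analytic functions to compact cubes. Call $\mu$ \emph{subanalytic} if it is the image, under a globally subanalytic map $G$, of the uniform law on a bounded globally subanalytic set $U$ of positive volume. For example, $U$ may be a cube and $G$ any finite network built from affine maps and ReLU, $\tanh$ or GELU activations. The support may then have corners, cusps, crossings and pieces of different dimensions, and the density may vanish or be unbounded.

\begin{theorem}[The remainder survives singularities]\label{thm:tame}
If $\mu$ is subanalytic, there is an open set $\Omega\subset\R^N$ with null complement such that, uniformly on compact subsets of $\Omega$,
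\[
m_\sigma=\pi+O(\sigma^2),\qquad J_\sigma=\D\pi+O(\sigma^2),\qquad C_\sigma=\D\pi\,\D\pi^\top+O(\sigma^2).
\]
\end{theorem}

The proof is in App.~\ref{app:tame}.

\section{Discussion and limitations}

\paragraph{Almost every point is not every point.}
Some exceptional set is unavoidable: for two equal atoms at $\pm1$ one has $C_\sigma(0)\sim\sigma^{-2}$. A support of lower dimension is itself a null set, and only Cor.~\ref{cor:manifold} addresses probes placed on it. We do not reprove the every-point rate of \citet{ribas} for smooth data, and we do not describe the $O(\sigma)$ layer around a corner studied by \citet{brosse}.

\paragraph{Scope.}
All results concern the optimal denoiser. Theorems~\ref{thm:main} and~\ref{thm:rough} give limits without rates. We do not know whether convergence of the trace alone could replace convergence of the diagonal in Thm.~\ref{thm:main}(ii).

\section{Conclusion}

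The curvature formula for the residual covariance is a statement about projection onto a closed set. Under \eqref{eq:M} it is almost everywhere the only possible finite limit, and this fails for every exponent above three. The limit is attained under a single density bound, and it is attained at rate $\sigma^2$ for every subanalytic law.

\appendix

\section*{Appendix roadmap}
Appendix~\ref{app:prelim} collects the estimates used throughout. Appendices~\ref{app:main} and~\ref{app:sharp} prove the main theorem and its sharpness. Appendices~\ref{app:rough} and~\ref{app:tame} prove the two convergence theorems and can be read directly after App.~\ref{app:prelim}.

\section{Estimates valid for every measure}\label{app:prelim}

We take $\sigma\le1$. Constants implicit in $\lesssim$ may depend on $\mu$, $N$ and the base point, but not on $\sigma$. Write $Pg(\zeta)=\E g(\zeta+\xi)$.

\paragraph{Three inequalities.}
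For a smooth convex function $\psi$, and for any $g$ with $\E g(\xi)^2<\infty$,
\begin{align}
|\nabla\psi(y)|&\le R^{-1}\Bigl(\sup_{B(y,R)}\psi-\psi(y)\Bigr),\label{eq:cvx1}\\
|\nabla\psi(y)|^2&\le c_N\int_{B(y,1)}|\nabla\psi|^2,\label{eq:cvx2}\\
|\nabla Pg(\zeta)|&\le e^{|\zeta|^2}\sqrt{\Var g(\xi)}.\label{eq:cr}
\end{align}
The first is the tangent-plane inequality. For the second, $\nabla\psi(y+h)\cdot h\ge\nabla\psi(y)\cdot h$, so $|\nabla\psi(y+h)|\ge|\nabla\psi(y)|/2$ whenever $h$ is within $60^\circ$ of $\nabla\psi(y)$. For the third, let $a$ be a unit vector and write
\[
\partial_aPg(\zeta)=\E\bigl[(g(\xi)-\E g(\xi))\;a\cdot(\xi-\zeta)\,e^{\zeta\cdot\xi-|\zeta|^2/2}\bigr].
\]
The factor multiplying $g-\E g$ has second moment $e^{|\zeta|^2}(1+(a\cdot\zeta)^2)\le e^{2|\zeta|^2}$, and Cauchy--Schwarz applies.

\paragraph{The potential.}
We have $m_\sigma=\nabla\phi_\sigma$ for the convex function
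\[
\phi_\sigma(y)=\sigma^2\log\int e^{(y\cdot z-|z|^2/2)/\sigma^2}\mu(dz).
\]
The number $e^{\phi_\sigma(y)}$ is the $L^{1/\sigma^2}(\mu)$ norm of $z\mapsto e^{y\cdot z-|z|^2/2}$. Hence $\phi_1\le\phi_\sigma\le\phi\le|y|^2/2$, and $\phi_\sigma\uparrow\phi$, locally uniformly by Dini's theorem. Since $\phi_1$ has an affine minorant, Eq.~\eqref{eq:cvx1} gives
\begin{equation}\label{eq:lin}
|m_\sigma(y)|\lesssim1+|y|.
\end{equation}
In particular $C_\sigma(x)$ is finite and jointly continuous in $(x,\sigma)$. Limits in $\sigma$ can therefore be tested on rationals, and the sets of probe points considered below are Borel once a fixed null set is discarded.

For $x\in\R^N$ put
\[
w_x(z)=\phi(x)-x\cdot z+\tfrac12|z|^2,\qquad Q(x,\sigma)=\int e^{-w_x/\sigma^2}d\mu,\qquad \Delta(x,\sigma)=\log\frac{Q(x,2\sigma)}{Q(x,\sigma)}.
\]
Then $w_x(z)=\frac12(|x-z|^2-\dist(x,S)^2)\ge0$ on $S$. Consequently $Q\le1$ and $0\le\Delta\le\log(1/Q)$. Also $\phi_\sigma=\phi+\sigma^2\log Q$. At a regular point $x$, write $v=(z-p)/\sigma$ and
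\[
\Lambda_\sigma(\zeta)=\log\frac{\int e^{\zeta\cdot v-w_x/\sigma^2}d\mu}{Q(x,\sigma)},\qquad\text{so that}\qquad
\nabla\Lambda_\sigma(\zeta)=\frac{m_\sigma(x+\sigma\zeta)-p}{\sigma}.
\]

\begin{lemma}[Displacement costs mass]\label{lem:mass}
At each regular point $x$ there is $K\ge1$ such that
\begin{enumerate}[label=(\alph*)]
\item $w_x(z)\ge|z-p|^2/(2K)$ for all $z\in S$;
\item $|\nabla\Lambda_\sigma(\zeta)|\le7K\bigl(|\zeta|+\sqrt{1+\Delta(x,\sigma)}\bigr)$ for all $\zeta$ and $\sigma$;
\item $\log(1/Q(x,\sigma))\le1+|x-p|+\log\bigl(1/\mu(B(p,r))\bigr)$ whenever $0<r\le\sigma^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:alex} and $\phi\le|y|^2/2$, there is $K\ge1$ with $\phi(x+h)-\phi(x)-p\cdot h\le K|h|^2/2$ for all $h$. For $z\in S$, the definition of $\phi$ gives $\phi(x+h)\ge\phi(x)-w_x(z)+h\cdot z$. Thus $w_x(z)\ge h\cdot(z-p)-K|h|^2/2$, and $h=(z-p)/K$ proves (a).

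By (a), $\zeta\cdot v\le\frac3{8K}|v|^2+K|\zeta|^2\le\frac34w_x/\sigma^2+K|\zeta|^2$ on $S$. Hence $\Lambda_\sigma(\zeta)\le\Delta+K|\zeta|^2$. Convexity and $\Lambda_\sigma(0)=0$ give $-\Lambda_\sigma(\zeta)\le\Lambda_\sigma(-\zeta)$, so the same bound holds for $|\Lambda_\sigma|$. With $R=|\zeta|+\sqrt{1+\Delta}$, Eq.~\eqref{eq:cvx1} gives $|\nabla\Lambda_\sigma(\zeta)|\le(2\Delta+5KR^2)/R\le7KR$, which is (b).

Finally, $w_x\le(1+|x-p|)r$ on $B(p,r)$ for $r\le1$, which gives (c).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Steps 1 and 2 prove (i), Steps 3 to 5 prove (ii), and Step 6 combines them.

\paragraph{Step 1: too small a variance forces a lag.}
Fix a unit vector $e$. We show that
\begin{equation}\label{eq:lower}
\limsup e^\top C_\sigma(x)e\ge|\D\pi(x)e|^2
\end{equation}
for almost every $x$ such that \eqref{eq:M} holds at $\pi(x)$.

Suppose that this fails on a set of positive measure. At each regular point of that set, choose positive rationals $\beta,\delta$ and a unit vector $a$ from a fixed countable dense set so that $\limsup e^\top C_\sigma(x)e<\beta^2$ and $e\cdot\D\pi(x)a>\beta+2\delta$. By countable decomposition, one choice of $a,\beta,\delta$ and $\sigma_0>0$ works on a compact subset $E$ of positive measure and small diameter, in the following sense. For every $x\in E$,
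\begin{align}
e^\top C_\sigma(x)e&\le\beta^2&&\text{if }\sigma\le\sigma_0,\label{eq:small}\\
e\cdot\bigl(\pi(x+ta)-\pi(x)\bigr)&\ge(\beta+2\delta)t&&\text{if }t>0\text{ and }x+ta\in E.\label{eq:steep}
\end{align}
By Fubini's theorem there is a line $x_t=x_0+ta$ for which the compact set $F=\{t:x_t\in E\}$ has positive length.

Let $\bar m_\sigma(y)=\E[e\cdot m_\sigma(y+\sigma\xi)]$, and choose $\eta>0$ with $e^{\eta^2}\beta\le\beta+\delta$. For $x\in E$, apply Eq.~\eqref{eq:cr} to $g=e\cdot m_\sigma(x+\sigma\,\cdot)/\sigma$ and use Eq.~\eqref{eq:small}. For $\sigma\le\sigma_0$, this shows that $|\nabla\bar m_\sigma|\le\beta+\delta$ within distance $\eta\sigma$ of $E$.

Put $\sigma_j=2^{-j}$ for $j\ge1$. Remove from the convex hull of $F$ all gaps of $F$ longer than $\eta\sigma_j$. There remain $N_j$ closed intervals, possibly degenerate. A gap of length $\ell$ is removed only when $\sigma_j<\ell/\eta$, and these $\sigma_j$ sum to at most $2\ell/\eta$. Therefore
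\begin{equation}\label{eq:gaps}
\sum_{j\ge1}N_j\sigma_j\le1+2\operatorname{diam}(F)/\eta<\infty .
\end{equation}
For $t\in F$ define the lag $u_j(t)=\bigl(e\cdot\pi(x_t)-\bar m_{\sigma_j}(x_t)\bigr)/\sigma_j$. Let $\sigma_j\le\sigma_0$, and let $t<t'$ be points of $F$ in the same one of the $N_j$ intervals. The segment from $x_t$ to $x_{t'}$ stays within $\eta\sigma_j$ of $E$, so Eq.~\eqref{eq:steep} gives $u_j(t')-u_j(t)\ge\delta(t'-t)/\sigma_j$. Hence, for every $R>0$,
\begin{equation}\label{eq:lag}
\bigl|\{t\in F:|u_j(t)|\le R\}\bigr|\le2RN_j\sigma_j/\delta .
\end{equation}

\paragraph{Step 2: the lag costs more than \eqref{eq:M} allows.}
Take $R=Mj$ in Eq.~\eqref{eq:lag}, divide by $j$, and sum using Eq.~\eqref{eq:gaps}. For almost every $t\in F$ and every positive integer $M$, we obtain
\[
\sum_j j^{-1}\mathbf 1\{|u_j(t)|\le Mj\}<\infty .
\]
Fix such a $t$. By Kronecker's lemma, the indices with $|u_j(t)|\le Mj$ have density zero. Thus $\liminf_n n^{-3}\sum_{j\le n}u_j(t)^2\ge M^2/3$ for every $M$, that is,
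\begin{equation}\label{eq:cube}
n^{-3}\sum_{j\le n}u_j(t)^2\to\infty\qquad(n\to\infty).
\end{equation}

On the other hand, $u_j(t)=-\E[e\cdot\nabla\Lambda_{\sigma_j}(\xi)]$ with base point $x_t$. Lemma~\ref{lem:mass}(b) gives $u_j(t)^2\lesssim1+\Delta(x_t,\sigma_j)$. The terms $\Delta(x_t,\sigma_j)$ telescope, so
\[
\sum_{j\le n}u_j(t)^2\lesssim n+\log\bigl(1/Q(x_t,2^{-n})\bigr).
\]
Let $r\to0$ along a sequence on which the ratio in \eqref{eq:M} is bounded, and choose $n$ with $4^{-n-1}<r\le4^{-n}$. By Lemma~\ref{lem:mass}(c), the right side is $O(n^3)$ for these $n$. This contradicts Eq.~\eqref{eq:cube} and proves Eq.~\eqref{eq:lower}. Taking the coordinate vectors for $e$ gives (i).

\paragraph{Step 3: a constant map has an affine denoiser.}

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $Z$ be entire on $\C^N$, positive and log-convex on $\R^N$, with $Z(0)=1$ and $|Z(\zeta+i\eta)|\le Z(\zeta)$ for real $\zeta,\eta$. Put $f=\nabla\log Z$ on $\R^N$. Suppose that, for each $k$, $\Var f_k(\zeta+\xi)$ equals a finite constant $c_k$ for all $\zeta\in\R^N$. Then $f$ is affine.
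\end{lemma}

\begin{proof}
Equation~\eqref{eq:cr}, applied at the origin to translates of $f_k$, gives $|\nabla Pf_k|^2\le c_k$ everywhere. Since
\begin{equation}\label{eq:const}
P(f_k^2)=(Pf_k)^2+c_k,
\end{equation}
we have $P(|f|^2)(\zeta)\lesssim1+|\zeta|^2$. By Eq.~\eqref{eq:cvx2}, $|f(\zeta)|\lesssim1+|\zeta|$. Hence $|Z(z)|\le e^{c(1+|z|^2)}$ on $\C^N$ for some $c$.

If $g$ has polynomial growth, the Gaussian convolution $Pg$ extends to an entire function. Taking the modulus of the kernel gives
\[
|Pg(\zeta+i\eta)|\le e^{|\eta|^2/2}P|g|(\zeta).
\]
By the identity theorem, Eq.~\eqref{eq:const} holds on $\C^N$. Apply the last bound to $g=f_k^2$ and take square roots. For $F=Pf_k$ this halves the exponent:
\[
|F(\zeta+i\eta)|\lesssim(1+|\zeta|)\,e^{|\eta|^2/4}.
\]

This gain allows us to invert $P$. The expectation $\tilde f(z)=\E F(z+i\xi)$ converges locally uniformly on $\C^N$, so $\tilde f$ is entire, and it grows at most linearly on $\R^N$. Let $\xi'$ be an independent copy of $\xi$. The law of $\xi'+i\xi$ is invariant under multiplication by $e^{i\theta}$, and $F(\zeta+\xi'+i\xi)$ is integrable. Averaging over $\theta$ and using the mean value property gives
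\[
P\tilde f(\zeta)=\E F(\zeta+\xi'+i\xi)=F(\zeta)=Pf_k(\zeta).
\]
The operator $P$ is injective on tempered distributions, because its Fourier multiplier has no zeros. Thus $f_k=\tilde f$ on $\R^N$.

Every coordinate of $f$ therefore extends to an entire function, and $\nabla Z=fZ$ holds on $\C^N$. Integrating along rays gives $Z=e^H$, where $H(z)=\int_0^1\sum_kz_kf_k(tz)\,dt$ is entire. Since $\operatorname{Re}H\le c(1+|z|^2)$, the Borel--Carath\'eodory inequality shows that $H$ has degree at most two on every complex line through the origin. Its homogeneous Taylor terms of higher degree thus vanish, and $f=\nabla H$ is affine.
\end{proof}

\paragraph{Step 4: blow up at a density point.}
Consider the set on which the map has a finite limit $c(x)=(c_k(x))_k$. By the theorems of Egorov and Lusin, it is covered up to a null set by countably many compact sets $E$ on which the convergence is uniform and $c$ is continuous. Let $x$ be a Lebesgue density point of one such $E$, and put
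\[
Z_\sigma(\zeta)=\E\bigl[e^{\zeta\cdot(X-m_\sigma(x))/\sigma}\mid Y=x\bigr],\qquad
f_\sigma(\zeta)=\nabla\log Z_\sigma(\zeta)=\frac{m_\sigma(x+\sigma\zeta)-m_\sigma(x)}{\sigma}.
\]
Then $f_\sigma(0)=0$, $\D f_\sigma(0)=J_\sigma(x)$ and $\Cov f_\sigma(\zeta+\xi)=C_\sigma(x+\sigma\zeta)$. The posterior has Gaussian tails, so $Z_\sigma$ is entire. Jensen's inequality gives $Z_\sigma\ge1$ on $\R^N$.

As $\sigma\to0$, the trace $\tr C_\sigma(x)$ stays bounded. By Eq.~\eqref{eq:cvx2}, $f_\sigma-\E f_\sigma(\xi)$ is locally uniformly bounded. Evaluating at $0$ bounds $\E f_\sigma(\xi)$, so $f_\sigma$ and $Z_\sigma$ are locally uniformly bounded on $\R^N$. Since $|Z_\sigma(\zeta+i\eta)|\le Z_\sigma(\zeta)$, Montel's theorem applies. Every sequence $\sigma\to0$ thus has a subsequence along which $Z_\sigma\to Z$ locally uniformly on $\C^N$. Along it, $f_\sigma\to f=\nabla\log Z$ locally uniformly on $\R^N$, with all derivatives.

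Fix $\zeta\in\R^N$. Because $x$ is a density point, there are $\zeta_\sigma\to\zeta$ with $x+\sigma\zeta_\sigma\in E$. Therefore
\begin{equation}\label{eq:shift}
\Var f_{\sigma,k}(\zeta_\sigma+\xi)\to c_k(x).
\end{equation}
To pass to the limit we need to control the tails. By Eqs.~\eqref{eq:shift} and~\eqref{eq:cvx2}, the mean $\E f_\sigma(\zeta_\sigma+\xi)$ stays within a bounded distance of $f_\sigma(\zeta_\sigma)$, so it is bounded. Hence $\E[|f_\sigma(\xi)|^2e^{\zeta_\sigma\cdot\xi}]$ is bounded. Apply this to the $2N$ vectors $\zeta=\pm(R+1)\sqrt N\,e_k$, where $e_k$ are the coordinate vectors. Once $|\zeta_\sigma-\zeta|\le1$ for each of them, the largest of the $2N$ exponents is at least $R|\xi|$. Thus
\[
\limsup\E\bigl[|f_\sigma(\xi)|^2e^{R|\xi|}\bigr]<\infty\qquad\text{for every }R>0.
\]
Together with local uniform convergence, this shows that the first and second moments of $f_\sigma(\zeta_\sigma+\xi)$ converge to those of $f(\zeta+\xi)$.

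It follows that $\Var f_k(\zeta+\xi)=c_k(x)$ for all $\zeta$ and $k$. The other hypotheses of Lemma~\ref{lem:rigid} pass from $Z_\sigma$ to $Z$. So $f(\zeta)=B\zeta$ and $\log Z(\zeta)=\zeta^\top B\zeta/2$ for a symmetric matrix $B$. Along the subsequence, $J_\sigma(x)\to B$ and $C_\sigma(x)\to B^2$. Since the original sequence was arbitrary, this proves all of (ii) except the trace bound.

\paragraph{Step 5: touch the potential from above.}
By Step 4, $\tr J_\sigma^2\to\tau:=\sum_kc_k$ almost everywhere on $E$. After a further Egorov decomposition, we may assume that this convergence is uniform on $E$. Let $x$ be a regular density point of $E$, fix $\eps>0$, and put
\[
\psi_\sigma(h)=\phi_\sigma(x+h)-\phi(x)-p\cdot h-\tfrac12h^\top Ah .
\]
For all small $\rho$, and then all small $\sigma$, we have $|\psi_\sigma|\le\eps\rho^2/4$ on $\{|h|\le\rho\}$.

For $|q|\le\rho/4$, maximise $\psi_\sigma(h)-\eps|h-q|^2$ over this ball. The value at $q$ is at least $-\eps\rho^2/4$, and the values on the boundary are at most $-5\eps\rho^2/16$. A maximiser is therefore interior. It lies in
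\[
\Gamma=\{|h|<\rho:\ J_\sigma(x+h)\preceq A+2\eps I\}
\]
and satisfies $q=T(h):=h-\nabla\psi_\sigma(h)/(2\eps)$. Since $J_\sigma\succeq0$, we have $0\preceq\D T\preceq(1+\|A\|/(2\eps))I$ on $\Gamma$. The area formula gives
\[
|\Gamma|\ge\bigl(1+\|A\|/(2\eps)\bigr)^{-N}|B(0,\rho/4)| .
\]
Thus $\Gamma$ fills a fraction of $B(0,\rho)$ that is bounded below independently of $\rho$. As $x$ is a density point, $x+\Gamma$ meets $E$ when $\rho$ is small. At a common point $y$, monotonicity of eigenvalues gives $\tr J_\sigma(y)^2\le\tr(A+2\eps I)^2$. Let $\sigma\to0$, then $\rho\to0$, then $\eps\to0$. Uniform convergence and the continuity of $\tau$ on $E$ give $\tau(x)\le\tr A^2$, which completes (ii).

\paragraph{Step 6: match the two bounds.}
Under the hypotheses of (iii), part (i) gives $c_k\ge(A^2)_{kk}$ for each $k$, and part (ii) gives $\sum_kc_k\le\tr A^2$. So equality holds in every coordinate. If $C_\sigma(x)\to C$, then Eq.~\eqref{eq:lower} for a countable dense set of $e$ gives $C\succeq A^2$, outside one null set. The traces agree, so $C=A^2$. Finally $J_\sigma(x)^2\to A^2$, and continuity of the positive square root gives $J_\sigma(x)\to A$. \qed

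\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\subsection*{Part (i): a tree below a segment}

\paragraph{Step 1: the measure.}
Write $b=3+8\kappa$ with $\kappa>0$. Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a sequence of signs $\omega_j=\pm1$, put
\[
g_\omega(s)=\sum_{j\ge1}\omega_j2^{-j}\chi(s-j),\qquad t(s)=s^\kappa4^{-s}.
\]
Then $|g_\omega'|+|g_\omega''|\lesssim2^{-s}$, and the limits $g_\omega(\infty)$ fill $[-1,1]$.

With $n=\lfloor s\rfloor$, the value $g_\omega(s)$ depends only on $\omega_1,\dots,\omega_n$. Call these $2^n$ values, counted with multiplicity, the \emph{branches} at $s$. The grid $2^{1-n}\Z$ cuts $[-1,1]$ into $2^n$ closed \emph{cells}, and the branch indexed by $\omega$ lies in the cell centred at $\sum_{j\le n}\omega_j2^{-j}$. The branches are the points $a\pm2^{-n}\chi(s-n)$, where $a$ runs over the equally spaced centres of the previous level. Hence the branches of two adjacent cells are mirror images in their common endpoint.

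For a large constant $s_0$, fixed in Step 4, define the probability measure
\[
\mu\ \propto\ \int_{s_0}^\infty e^{-s^b}\sum_{z\text{ a branch at }s}\delta_{(z,-t(s))}\,ds .
\]
Its support consists of the curves $(g_\omega,-t)$ and the segment $[-1,1]\times\{0\}$. On $(-1,1)\times(1,2)$ we therefore have $\pi(x)=(x_1,0)$ and $\D\pi=\diag(1,0)$.

To check the mass bound, let $p\in S$ have parameter $s\in[s_0,\infty]$ on one of the curves. Put $s_r=\log_2(c_1/r)$ with $c_1$ large. If $s\ge s_r$, then $B(p,r)$ contains the part of that curve with parameter in $[s_r,s_r+1]$. Otherwise it contains the part with parameter in $[s,s+r/c_1]$. In both cases $\mu(B(p,r))\gtrsim re^{-(s_r+1)^b}$ uniformly in $p$, as required.

\paragraph{Step 2: the fine part of the tree is invisible.}
By the Borel--Cantelli lemma, almost every $x\in(-1,1)\times(1,2)$ admits $c_0>0$ such that
\[
\dist(x_1,2^{1-n}\Z)\ge2c_0\,2^{-n}n^{-1-\kappa}\qquad\text{for all }n\ge1.
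\]
Fix such an $x$, and let $g$ be the function $g_\omega$ with limit $x_1$. Put $L=\log_2(1/\sigma)$ and define $s_*$ by $2^{-s_*}=\sigma L^{1+3\kappa}$. For small $\sigma$ we have $s_*\le L$ and $s_*\sim L$. We shall prove that
\begin{equation}\label{eq:flat}
\sup_{|y-x|\le\sigma L^\kappa}\tr J_\sigma(y)\to0 .
\end{equation}
All estimates below hold for small $\sigma$, uniformly in such $y$. For $s\le s_*$, the point $y_1$ lies in the cell of $g(s)$, at distance at least $D=c_0\sigma L^{2\kappa}$ from its endpoints. In particular $|g(s)-y_1|\le4\cdot2^{-s}$.

Up to a common factor, the posterior weight of a branch $z$ at $s$ is
\[
\exp\Bigl(-s^b-\sigma^{-2}\bigl[\tfrac12(z-y_1)^2+y_2t(s)+\tfrac12t(s)^2\bigr]\Bigr).
\]
Write $e^{-\Phi(s)}$ for its value at $z=g(s)$. The total weight of $s>s_*$ is at most $\int_{s_*}^\infty2^se^{-s^b}ds\le2^{s_*}e^{-s_*^b}$. On $[s_*-2,s_*-1]$ we have
\begin{equation}\label{eq:Phi}
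\Phi\le(s_*-1)^b+O(L^{2+7\kappa}).
\end{equation}
Since $s_*^b-(s_*-1)^b\ge L^{2+8\kappa}$, the posterior probability of $s>s_*$ is at most $e^{-L^2}=o(\sigma^2)$.

\paragraph{Step 3: the other branches add little variance.}
Let $s\le s_*$ and let $z$ be the branch of another cell. By the mirror property, the midpoint of $z$ and $g=g(s)$ lies at or beyond the endpoint of the cell of $g$ on the side of $z$. Thus
\[
\tfrac12(z-y_1)^2-\tfrac12(g-y_1)^2=(z-g)\bigl(\tfrac12(z+g)-y_1\bigr)\ge D|z-g| .
\]
The weight of $z$ is therefore at most $e^{-\Phi(s)}e^{-|z-g|/\lambda}$, where $\lambda=\sigma^2/D=o(\sigma)$. The cells are longer than $\lambda$, so an interval of length $\lambda$ contains at most three branches. Hence
\[
\sum_z\bigl(1+|z-g|^2/\lambda^2\bigr)e^{-|z-g|/\lambda}\lesssim1 .
\]
Let $\rho$ be the probability measure proportional to $e^{-\Phi}ds$ on $[s_0,s_*]$. The posterior variance is at most the second moment about $(\E_\rho g,-\E_\rho t)$. Since $S$ is bounded, the last display and Step 2 give
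\begin{equation}\label{eq:split}
\sigma^2\tr J_\sigma(y)\lesssim\Var_\rho g+\Var_\rho t+o(\sigma^2).
\end{equation}

\paragraph{Step 4: the remaining branch is traversed slowly.}
As $s\to\infty$, we have $t''/t\to(\log4)^2>1$ and $4^{-s}/t\to0$. Also $y_2\ge1$. We can therefore choose $s_0$, depending only on $\kappa$ and $\chi$, so that $t$ decreases on $[s_0,\infty)$ and
\[
\sigma^2\Phi''\ge t''-|g-y_1|\,|g''|\ge t\qquad\text{on }[s_0,s_*].
\]
The inequality of \citet{bl} states that $\Var_\rho u\le\E_\rho[(u')^2/\Phi'']$ for smooth $u$, whenever $\rho\propto e^{-\Phi}$ on an interval and $\Phi''>0$. It gives
\[
\Var_\rho g+\Var_\rho t\le\sigma^2\,\E_\rho\frac{(g')^2+(t')^2}{t}\lesssim\sigma^2\,\E_\rho s^{-\kappa}.
\]
For fixed $s_1$, we have $\Phi\ge t(s_1)/\sigma^2$ on $[s_0,s_1]$. Comparison with Eq.~\eqref{eq:Phi} shows that $\rho([s_0,s_1])\to0$. Hence $\E_\rho s^{-\kappa}\to0$, and Eq.~\eqref{eq:split} proves Eq.~\eqref{eq:flat}.

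\paragraph{Step 5: pass to the probe.}
Let $f_\sigma(\xi)=(m_\sigma(x+\sigma\xi)-m_\sigma(x))/\sigma$. By Eq.~\eqref{eq:flat}, $|f_\sigma(\xi)|\le o(1)|\xi|$ for $|\xi|\le L^\kappa$. Lemma~\ref{lem:mass} and the mass bound give $|f_\sigma(\xi)|^2\lesssim|\xi|^2+L^b$ for all $\xi$. Therefore
\[
\tr C_\sigma(x)\le\E|f_\sigma(\xi)|^2\lesssim o(1)+\E\bigl[(|\xi|^2+L^b)\mathbf 1\{|\xi|>L^\kappa\}\bigr]\to0 .
\]

\subsection*{Part (ii): biased binary digits}

Let $\mu$ be the law of a number in $[0,1]$ whose binary digits are independent and equal $1$ with probability $1/3$. Every dyadic interval of length $2^{-n}$ has mass at least $3^{-n}$, which gives the polynomial bound. On $(0,1)$ we have $\D\pi=1$.

Suppose that $C_\sigma(x)$ has a finite limit at a point $x\in(0,1)$ where Thm.~\ref{thm:main} applies. By parts (ii) and (iii), the posterior law of $V=(X-m_\sigma(x))/\sigma$ tends to $\mathcal N(0,1)$. Take $\sigma=2^{-n}$. Let $I_0,\dots,I_3$ be the consecutive quarters of a dyadic interval of length $\sigma$ containing $m_\sigma(x)$, and put
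\[
a_k=\E\bigl[e^{V^2/2}\mathbf 1\{X\in I_k\}\mid Y=x\bigr].
\]
Each $I_k$ corresponds to an interval of values of $V$ of length $1/4$ inside $[-1,1]$. The distribution functions converge uniformly, so $a_k\to1/(4\sqrt{2\pi})$ for every $k$.

However, the posterior is proportional to $e^{\theta V-V^2/2}\mu$ with $\theta=(x-m_\sigma(x))/\sigma$. The restrictions of $\mu$ to the four quarters are translates of one measure, multiplied by $4,2,2,1$. So $(a_0,a_1,a_2)$ is proportional to $(4,2e^{\theta/4},2e^{\theta/2})$, and $a_0a_2/a_1^2=2$ for every $n$. This is a contradiction. \qed

\section{Proof of Theorem~\ref{thm:rough} and Corollary~\ref{cor:manifold}}\label{app:rough}

\paragraph{Step 1: reduce to one integral.}
It suffices to find $c\in(0,\infty)$ such that
\begin{equation}\label{eq:laplace}
\sigma^{-k}\int e^{\zeta\cdot v-w_x/\sigma^2}d\mu\to c\,e^{\zeta^\top A\zeta/2}\qquad\text{for every }\zeta\in\R^N.
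\end{equation}
Indeed, $\Lambda_\sigma(\zeta)$ then tends to $\zeta^\top A\zeta/2$, so $\nabla\Lambda_\sigma(\zeta)\to A\zeta$ by convexity. Also $\Delta(x,\sigma)\to k\log2$. Lemma~\ref{lem:mass}(b) and dominated convergence give $C_\sigma(x)=\Cov\nabla\Lambda_\sigma(\xi)\to A^2$.

By Lemma~\ref{lem:mass}(a), the integrand is at most $e^{\zeta\cdot v-|v|^2/(2K)}$. If $k=0$, the hypothesis says that $\mu(\{p\})>0$, and dominated convergence gives Eq.~\eqref{eq:laplace} with $c=\mu(\{p\})$. From now on let $k\ge1$.

\paragraph{Step 2: use the projection as a chart.}
At a regular point $y$ of rank $k$, the matrix $\D\pi(y)$ is injective on some coordinate $k$-plane $V$. By Eq.~\eqref{eq:alex} there is an integer $\ell$ such that
\[
\ell^{-1}|h|\le|\pi(y+h)-\pi(y)|\le\ell|h|
\]
whenever $h\in V$, $|h|\le1/\ell$ and $y+h$ is regular. Up to a null set, the regular points of rank $k$ are thus covered by countably many compact sets $E$ of such points, each with a fixed pair $(V,\ell)$ and diameter at most $1/\ell$. On every slice $F=E\cap(x_0+V)$, the map $\pi$ is bi-Lipschitz. By Fubini's theorem it is enough to treat $\Hk$-almost every point of each slice.

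Let $\Gamma=\pi(F)$, and let $\lambda$ be the measure on $F$ whose image under $\pi$ is $\mu|_\Gamma$. For $\Hk$-almost every $x\in F$ there is $\theta\in[0,\infty)$ with
\begin{equation}\label{eq:dens}
\bigl|\lambda-\theta\,\Hk|_{x+V}\bigr|(B(x,r))=o(r^k),\qquad \mu(B(p,r)\setminus\Gamma)=o(r^k).
\end{equation}
The first statement is the Lebesgue differentiation theorem. For the second, a Radon measure that vanishes on a Borel set has zero $k$-density at $\Hk$-almost every point of that set \citep[Thm.~2.56]{afp}. We apply this to $\mu|_{\R^N\setminus\Gamma}$ and use that bi-Lipschitz maps preserve $\Hk$-null sets.

At such a point, $\mu(B(p,r))\le\lambda(B(x,\ell r))+o(r^k)$. The hypothesis of the theorem therefore forces $\theta>0$.

\paragraph{Step 3: compute the limit.}
The Gaussian bound on the integrand and the second part of Eq.~\eqref{eq:dens} show that the complement of $\Gamma$ contributes $o(1)$ to Eq.~\eqref{eq:laplace}. On $\Gamma$, write $z=\pi(y)$ with $y=x+\sigma h\in F$. Since $\phi(y)=y\cdot z-|z|^2/2$,
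\[
w_x(z)=(y-x)\cdot(z-p)-\bigl[\phi(y)-\phi(x)-p\cdot(y-x)\bigr].
\]
By Eq.~\eqref{eq:alex}, $v=Ah+o(1)$ and $w_x(z)/\sigma^2=h^\top Ah/2+o(1)$, uniformly for bounded $h$.

In the variable $h$, the measure $\sigma^{-k}\lambda$ tends to $\theta\,dh$ in total variation on bounded subsets of $V$. It gives mass $O(R^k)$ to $\{|h|\le R\}$, uniformly in $\sigma$. Since $|v|\ge|h|/\ell$, the tails of the integral are uniformly small. The limit in Eq.~\eqref{eq:laplace} is therefore
\[
\theta\int_Ve^{\zeta\cdot Ah-h^\top Ah/2}\,dh=\theta\,e^{\zeta^\top A\zeta/2}\int_Ve^{-h^\top Ah/2}\,dh .
\]
For this equality, decompose $\zeta$ along $\R^N=V\oplus\ker A$ and complete the square. The last integral is finite because $A$ is positive definite on $V$. This proves Thm.~\ref{thm:rough}.

\paragraph{Step 4: the manifold case.}
Let $x=p+\nu$ be regular. The Hessian of $w_x|_S$ at $p$ is $I+W_\nu$, which is positive definite by Lemma~\ref{lem:mass}(a). The $C^1$ map $(p',\nu')\mapsto p'+\nu'$ on the normal bundle is thus a local diffeomorphism at $(p,\nu)$. By Eq.~\eqref{eq:alex}, the nearest points of any $y$ close to $x$ are close to $p$. Hence $\pi$ is a $C^1$ submersion into $S$ near $x$, with $\D\pi(x)=(I+W_\nu)^{-1}P_T$.

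Take $V=T_pS$, and let $F$ be a small closed disc about $x$ in $x+V$. Then $\pi|_F$ is a $C^1$ diffeomorphism onto a neighbourhood of $p$ in $S$. The assumption at $p$ gives Eq.~\eqref{eq:dens} with $\theta>0$, so Steps 1 and 3 apply.

That assumption holds at $\mathrm{vol}$-almost every $p$, and preimages of null sets under submersions are null. So it holds at $\pi(x)$ for almost every $x\in\R^N$. Finally, every point of $S$ is regular, because $\nabla\phi=\pi$ is $C^1$ in a neighbourhood of $S$. \qed

\section{Proof of Theorem~\ref{thm:tame}}\label{app:tame}

\paragraph{Results used.}
Globally subanalytic sets are stable under first-order definitions, and they have positive volume exactly when they have nonempty interior. Globally subanalytic functions are analytic outside a closed null set. Beyond these basic facts we use two published results.
\begin{enumerate}[label=(S\arabic*)]
\item \emph{Volumes} \citep{clr,cm}. If the fibres of a globally subanalytic family have finite volume, that volume is a finite sum of finite products of globally subanalytic functions of the parameter and logarithms of positive such functions.
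\item \emph{Puiseux's theorem with parameters} \citep{pawlucki,lr}. Let $f$ be globally subanalytic on $\R^N\times(0,1)$. For each $x_0$ outside a closed null set, one of the following holds for $x$ near $x_0$ and small $t>0$. Either $f\equiv0$, or $f(x,t)=t^aH(x,t^{1/q})$ with $a$ rational, $q$ a positive integer, and $H$ analytic and nonvanishing near $(x_0,0)$.
\end{enumerate}

\paragraph{Step 1: the sublevel masses have bounded logarithmic derivatives.}
A point $z$ belongs to $S$ exactly when $U\cap G^{-1}(B(z,r))$ has nonempty interior for every $r>0$. Hence $S$, $\phi$ and $(x,z)\mapsto w_x(z)$ are globally subanalytic. Thus (S1) applies to
\[
M(x,t)=\mu\{w_x\le t\}=\bigl|\{u\in U:w_x(G(u))\le t\}\bigr|\big/|U|,
\]
which is positive for $t>0$. Apply (S2) to the finitely many functions that occur. Almost every point then lies in a ball on which $\phi$ is analytic and, for small $t$,
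\[
M(x,t)=t^a\sum_{l=0}^{l_0}H_l(x,t^{1/q})\log^l(1/t),
\]
with each $H_l$ analytic up to and across $t^{1/q}=0$.

Expand each $H_l$ in its last variable. Let $j$ be the least order at which some coefficient is not identically zero in $x$. Let $l$ be the largest index having such a coefficient at order $j$, and call that coefficient $c(x)$. Every other term is smaller by a positive power of $t$, up to logarithms, or by a power of $\log(1/t)$. Hence
\[
\frac{M(x,t)}{t^{a+j/q}\log^l(1/t)}\to c(x)\qquad(t\to0),
\]
locally uniformly and with all derivatives in $x$. The zero set of the analytic function $c$ is null.

Let $\Omega$ be the union of the sets $\{c\ne0\}$ over all these balls. It is open, and its complement is null. Each point of $\Omega$ has a neighbourhood on which, for some $t_0>0$ and $n$,
\begin{equation}\label{eq:logder}
|\partial_x^\beta M(x,t)|\lesssim M(x,t)\quad(|\beta|\le4),\qquad M(x,t)\gtrsim t^n\qquad(0<t\le t_0).
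\end{equation}
The remaining estimates are uniform on a smaller such neighbourhood.

\paragraph{Step 2: transfer the bound to the potential.}
Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,t_0/2]$ and to $0$ on $[t_0,\infty)$. Put $\psi(t)=\chi(t)e^{-t/\sigma^2}$, and split $Q=Q_1+Q_2$ with
\[
Q_1=\int\psi(w_x)\,d\mu=\int_0^{t_0}(-\psi'(t))\,M(x,t)\,dt .
\]
Since $-\psi'\ge0$, Eq.~\eqref{eq:logder} gives $|\partial_x^\beta Q_1|\lesssim Q_1\le Q$ for $|\beta|\le4$.

The integrand of $Q_2$ is $(1-\chi(w_x))e^{-w_x/\sigma^2}$, which vanishes unless $w_x\ge t_0/2$. The $x$-derivatives of $w_x(z)$ are $O(1+|z|)$, and $|z|^2\lesssim1+w_x(z)$ on $S$. Thus $|\partial_x^\beta Q_2|\lesssim e^{-t_0/(4\sigma^2)}$. For small $\sigma$ we also have $Q\ge e^{-1}M(x,\sigma^2)\gtrsim\sigma^{2n}$.

Altogether $|\partial_x^\beta Q|\lesssim Q$, so the derivatives of $\log Q$ of orders one to four are bounded. Since $\phi_\sigma=\phi+\sigma^2\log Q$,
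\[
\D^jm_\sigma=\D^j\pi+O(\sigma^2)\qquad(0\le j\le3).
\]

\paragraph{Step 3: pass to the covariance.}
Taylor's theorem for small $|\sigma\xi|$, and Eq.~\eqref{eq:lin} otherwise, give for all $\xi$
\[
\frac{m_\sigma(x+\sigma\xi)-m_\sigma(x)}{\sigma}=J_\sigma(x)\xi+\frac\sigma2\,\D^2m_\sigma(x)[\xi,\xi]+O(\sigma^2|\xi|^3).
\]
We finish with the parity argument of \citet{ribas}. The first term is odd in $\xi$ and the second is even, so they are uncorrelated. Therefore $C_\sigma(x)=J_\sigma(x)^2+O(\sigma^2)=\D\pi(x)\,\D\pi(x)^\top+O(\sigma^2)$. A finite cover gives uniformity on compact subsets of $\Omega$. \qed

\end{document}
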